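\documentclass{article}
\usepackage{amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Four Characters Suffice for Language Networks\\ with Well-Separated Contacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2023, Warnow, Evans, and Nakhleh studied language histories made up of a binary genetic tree and bidirectional contact edges. They showed that a level-1 network whose cycles have length at least six can be recovered once the characters have revealed all of its quartet trees. Here we ask how few multi-state characters can determine such a history. We say that a set of characters \emph{defines} a network if, up to the position of the root, no other network explains them without using more contact edges. The competitors may have any genetic tree, any level, and any cycle lengths. We prove that four characters define every network, of any level, in which the endpoints of contact edges are pairwise at least 35 edges apart in the genetic tree. Four is best possible, and is the number already needed for trees. We also prove that thirteen characters define every level-1 network whose cycles have length at least six, and that some of these networks need at least five. For both classes, it follows that minimizing the number of contact edges is statistically consistent, provided that homoplastic states are known and every homoplasy-free pattern has positive probability.
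\end{abstract}

\section{Introduction}

A multi-state linguistic character, such as the cognate class of the word for a basic meaning, partitions a set of languages. If no state arises twice and nothing is borrowed, then each state occupies a connected portion of the family tree. Such characters can be very informative. Semple and Steel \cite{SS} showed that every binary tree is the only tree compatible with some set of five characters, and that three characters are not always enough. Huber, Moulton, and Steel \cite{HMS} reduced five to four. Recent work has characterized the trees for which three suffice \cite{HLMS} and has treated characters with few states \cite{LW}.

Languages also borrow from one another. Nakhleh, Ringe, and Warnow \cite{NRW} modelled borrowing by adding bidirectional contact edges to a genetic tree, and proposed using as few of these edges as will make every character compatible. A stochastic model on such networks was given in \cite{WERN}. Under a variant of it, the WERN 2023 model, Warnow, Evans, and Nakhleh \cite{WEN} proved that level-1 networks with cycles of length at least six can be estimated consistently. Their method assumes that the true network lies in this class, and it requires the characters to exhibit every quartet tree of the network.

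Other results on networks also start from large collections of small subtrees, and compare networks within a prescribed class. Quartet information identifies a class of galled tree-child networks of unbounded level \cite{AABR}, and a canonical form of certain level-2 networks \cite{Holt}. Closer to our question, Gambette, Huber, and Kelk \cite{GHK} single out certain level-1 networks, among level-1 networks, by linearly many triplets or clusters. Van Iersel, Kelk, and Mnich \cite{IKM} construct, for each level, a network that is the only one of that level consistent with its triplets. For binary characters, Gusfield, Eddhu, and Langley \cite{GEL} show that the galled trees they construct minimize the number of recombinations over all networks. We know of no earlier result that determines networks of unbounded size from a bounded number of characters.

There is reason to doubt that such a result should hold. On a tree, all characters share one history, so that what they say can be combined. On a network with $k$ contact edges, each character has $3^k$ ways to travel, and a competing network may use its cycles in a different way for each character.

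In this article we show that a bounded number is nevertheless enough for two classes of networks, even against all competitors with at most as many contact edges. If the endpoints of contact edges are pairwise at least 35 edges apart in the genetic tree, then four characters suffice, whatever the level (Theorem~\ref{thm:four}). The theorem of \cite{HMS} is the case with no contact edges. For the class studied in \cite{WEN}, where contacts may be close together, thirteen characters suffice (Theorem~\ref{thm:thirteen}). In both cases the characters also determine which edges are the contact edges, and hence the unrooted genetic tree. The number four cannot be lowered in the first result, and thirteen cannot be lowered below five in the second (Theorem~\ref{thm:lower}).

Section~\ref{sec:found} gives definitions and two lemmas. Sections~\ref{sec:four} and~\ref{sec:level1} describe the two constructions, and Section~\ref{sec:lower} gives the lower bounds. The theorems are proved in the appendix. Section~\ref{sec:practical} turns to estimation, and Section~\ref{sec:future} lists open questions.

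\section{Mathematical Foundations}\label{sec:found}

\subsection{Basic terminology}

A \emph{network} $N$ is obtained from a rooted binary tree, whose leaves are the languages, by subdividing edges and joining the new vertices in pairs. The new vertices are the \emph{contact nodes}, the added edges are the \emph{contact edges}, and the subdivided tree $T$ is the \emph{genetic tree}. Contact takes place between contemporaries: the vertices can be dated so that time increases strictly down $T$ and the two ends of each contact edge have the same date.

Suppressing the root and ignoring directions gives the \emph{graph} $G$ of $N$, in which every vertex has degree one or three. Distances and cycle lengths are measured with the root suppressed. The cycle rank $|E(G)|-|V(G)|+1$ equals the number $k$ of contact edges. The \emph{level} is the largest cycle rank of a biconnected component, so $N$ is level-1 when its cycles are vertex-disjoint.

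The \emph{forbidden path} of a contact edge $uv$ consists of the parent edge of $u$, the edge $uv$, and the parent edge of $v$. The \emph{unrooted topology} of $N$ is its leaf-labelled graph together with its forbidden paths. Moving the root along a path of $T$ that contains no contact node does not change the unrooted topology.

A \emph{character} is a partition of the leaves into \emph{states}. A \emph{realization} of a character in a graph is a family of vertex-disjoint subtrees, one containing each state. A character is \emph{compatible} with $N$ if it has a realization in $G$ in which no subtree contains a forbidden path. This is the same as evolving without homoplasy on a tree inside $N$, as in \cite{NRW,WEN}, because those trees are obtained by deleting one edge from each forbidden path.

A set of characters \emph{defines} $N$ if they are all compatible with $N$, and every network with at most $k$ contact edges with which they are all compatible has the unrooted topology of $N$. Some bound on the competitor is necessary, since adding a contact edge never destroys compatibility.

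Let $D$ be a set of edges such that $G-D$ is a forest. The components of $G-D$ partition the leaves, giving a character $\chi(D)$. The minimal subtrees of $G-D$ spanning its states are the \emph{$D$-blocks}. If $D$ meets every forbidden path, then $\chi(D)$ is compatible with $N$. We often use the following fact: \emph{if $D$ is a matching, then the $D$-blocks are the entire components of $G-D$}. Indeed, every internal vertex keeps two of its edges, so every path in a component extends to leaves in both directions.

If $P$ is a subtree of $G$ that is a component left by deleting some edges, we write $P^+$ for the binary tree obtained by giving $P$ a new leaf, called a \emph{port}, for each deleted edge incident with it.

\subsection{Two characters that use up all the cycles}

Two disjoint matchings $D$ and $D'$, each meeting every cycle, are \emph{transverse} if every nonempty intersection of a $D$-block with a $D'$-block is connected and contains a leaf. The next lemma says that a transverse pair leaves a competitor no spare cycles. The count behind it, the cycle rank of the intersection graph of two characters, is familiar from two-character parsimony on trees \cite{BB}.

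\begin{lemma}\label{lem:trans}
Let $D,D'$ be transverse in a connected graph $G$ of cycle rank $k$ with all degrees one or three. Let $H$ be a connected graph with the same leaves and cycle rank at most $k$, and fix realizations of $\chi(D)$ and $\chi(D')$ in $H$. Enlarge the subtrees for $\chi(D)$ to a partition of $V(H)$ into connected \emph{regions}, and call an edge between two regions a \emph{border}. Then:
\begin{enumerate}
\item[(i)] $H$ has cycle rank $k$, and each region induces a tree.
\item[(ii)] The subtree for a $D'$-block $Z$ meets exactly the regions of the $D$-blocks that meet $Z$, and it meets each of them in a connected set.
\item[(iii)] This subtree contains as many borders as $Z$ contains edges of $D$, and every border lies in such a subtree.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a$ be the number of $D$-blocks, so that $|D|=a-1+k$. Contracting the regions shows that there are at most $a-1+k$ borders, with equality only if (i) holds. If $Z$ contains $d$ edges of $D$, then by transversality it has leaves in $d+1$ different $D$-blocks. Its subtree in $H$ therefore contains at least $d$ borders, with equality only if (ii) holds for $Z$. These subtrees are disjoint and the numbers $d$ sum to $|D|$. Hence equality holds throughout.
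\end{proof}

\subsection{Defining a tree}

Let $Q$ be a binary tree rooted at a leaf, and let $E_1,\dots,E_4$ be matchings in $Q$. An edge in $E_j$ has \emph{color} $j$; an edge may have several colors. Colors $1,2$ are partners, as are $3,4$, and $\bar\jmath$ denotes the partner of $j$. An edge is \emph{clean in color $j$} if it has color $j$ and the $E_{\bar\jmath}$-block containing it has no edge of color $j$ below it. The following proof works from the root downwards, as in \cite{Aho}.

\begin{lemma}\label{lem:tree}
Suppose that $E_1,E_2$ are transverse and $E_3,E_4$ are transverse. Suppose that for each edge $yx$ from an internal vertex $y$ to an internal child $x$, either
\begin{enumerate}
\item[(a)] $yx$ is clean in some color, or
\item[(b)] $yx$ has a color, one child of $x$ is a leaf, and the edge to the other child is clean in a color found on neither $yx$ nor the parent edge of $y$.
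\end{enumerate}
Then $Q$ is the only binary tree in which $\chi(E_1),\dots,\chi(E_4)$ all have realizations.
\end{lemma}

\begin{proof}
Fix realizations in a binary tree $Q'$, rooted at the same leaf. Write $C(x)$ for the set of leaves of $Q$ at or below $x$. By Lemma~\ref{lem:trans} with $k=0$, disjoint blocks of equal or partner colors have disjoint subtrees in $Q'$.

Let $yx$ be clean in color $j$. The $E_j$-blocks below $yx$ cover $C(x)$. If two of them are joined by an edge of color $j$, then the $E_{\bar\jmath}$-block containing that edge lies below $yx$ and shares a leaf with each. Taking the union of the subtrees for all these blocks, we obtain:
\begin{quote}
$(*)$ $C(x)$ lies in a connected subgraph of $Q'$ that avoids the subtree for the $E_j$-block containing $y$.
\end{quote}

We show by induction from the top that each $C(y)$ is the set of leaves below a vertex $y'$ of $Q'$. This is clear for the neighbor of the root. Given it for $y$, call a subset of $C(y)$ \emph{one-sided} if it lies at or below a single child of $y'$. It suffices to prove that $C(x)$ is one-sided for each internal child $x$ of $y$.

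A block containing the parent edge of $y$ has leaves inside and outside $C(y)$, so its subtree contains $y'$. In case (a), this and $(*)$ show that $C(x)$ is one-sided. In case (b), let $q$ be the leaf child of $x$ and $z$ the other child. Applying $(*)$ to $xz$ shows that $C(z)$ is one-sided, since the block being avoided contains the parent edge of $y$. Let $i$ be a color of $yx$. The $E_i$-block containing $x$ contains $q$ and a leaf of $C(z)$. Its subtree avoids $y'$, which lies in the subtree for the $E_i$-block containing $y$. Hence $C(x)=C(z)\cup\{q\}$ is one-sided.
\end{proof}

The \emph{standard coloring} of $Q$ is a form of the left--right coloring of \cite{HMS}. At each internal vertex, call one child edge left and the other right. Regard the root edge as a left edge of color $1$, and proceed downwards:
\begin{itemize}
\item A left edge gets color $2$ if the nearest left edge above it has color $1$, and gets color $1$ otherwise.
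\item A right edge gets color $3$ if there is a right edge above it and the nearest one has color $4$, and gets color $4$ otherwise.
\end{itemize}
Each color class is a matching. Partner classes are transverse, because following only right edges, or only left edges, leads down to a leaf. Every edge is clean. Thus Lemma~\ref{lem:tree} contains the theorem of \cite{HMS}. The conclusion still holds if the pendant edges are removed from the matchings, since a character with a realization keeps one when a leaf is split off as a state of its own.

\section{Four characters for well-separated contacts}\label{sec:four}

Call $N$ \emph{well-separated} if any two contact nodes are at distance at least $35$ in $T$. There is no restriction on the level: any network becomes well-separated when enough leaves are attached along its branches.

We will cut $G$ into trees along edges called walls, and color each tree almost in the standard way. Colors $1$ and $2$ will force a competitor to have the same walls. Colors $3$ and $4$ will then have only one way to pass through them.

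\subsection{Choosing a root}

Call a vertex \emph{far} if its distance in $T$ from every contact node is at least $17$. We can move the root to a far leaf $\rho$. This is trivial if $k=0$. Otherwise let $uv$ be an earliest contact edge, and take the vertex at distance $17$ from $u$ on the path in $T$ from $u$ to $v$. It is far, and no contact node lies above it. A far internal vertex has at most one neighbor that is not far, since two would give two contact nodes within distance $34$. We can therefore walk on through far vertices to a leaf $\rho$. From now on $T$ is rooted at $\rho$.

\subsection{Walls and parts}

For each contact edge, name its ends $u_0$ and $v_0$, and let $u_i$ and $v_i$ be their $i$th ancestors. The paths $u_0\dots u_{14}$ and $v_0\dots v_{16}$, taken over all contact edges, are vertex-disjoint and avoid $\rho$. The \emph{walls} are the edges
\[
u_1u_2,\quad u_5u_6,\quad u_9u_{10},\qquad v_3v_4,\quad v_7v_8,\quad v_{11}v_{12}.
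\]
The components left by deleting the walls from $G$ are the \emph{parts}. Deleting the walls from $T$ leaves one component containing $\rho$ and one directly below each wall. Each contact edge merges the two components below its own walls $u_1u_2$ and $v_3v_4$. Hence every part is a tree.

Contracting the parts gives a graph with no loops or parallel edges. Indeed, the lower four walls of each contact edge form a path through five parts, and these paths are disjoint. Each top wall joins an end of such a path to the part containing the upper end of that wall. This part is neither the end part nor its neighbor on the path, since both of those lie below the wall. Two top walls cannot be parallel, since each would then lie below the other in $T$.

For each part $P$, we root $P^+$ at a leaf as follows. If $P$ contains $\rho$, use $\rho$. If $P$ contains a contact edge, use the port at $u_1$. Otherwise use the port at the top of $P$. Directions in $P^+$ agree with those in $T$, except that $u_1u_0v_0v_1v_2v_3$ is now a descending path. A vertex with a port as a child is an \emph{anchor}. The anchors are the upper ends of the walls and the vertices $v_3$.

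\subsection{The coloring}

In each $P^+$ we choose left and right edges subject to the following rules.
\begin{itemize}
\item The edge from an anchor to its port is left.
\item The three edges above the upper end of a wall are, from the bottom, left, right, right.
\item The edges $u_1u_0,\ u_0v_0,\ v_0v_1,\ v_1v_2,\ v_2v_3$ are left, left, right, left, left.
\end{itemize}
We apply the standard coloring from the top down, making three exceptions as we go.
\begin{enumerate}
\item[(X1)] A left edge that does not end at a port gets color $2$ if the nearest left edge above it ends at an anchor.
\item[(X2)] The edge $v_1v_2$ gets color $1$, and the right edge at $u_1$ gets color $3$.
\item[(X3)] The contact edge $u_0v_0$ gets color $3$ in addition to its color as a left edge.
\end{enumerate}
We also arrange that $u_{11}u_{10}$ gets color $2$. If the left edge at $u_{14}$ is due to get color $2$, we make $u_{14}u_{13}$ right, and otherwise we make it left. In the same way we use $v_{16}v_{15}$ to give $v_{13}v_{12}$ color $2$. Near a contact edge the colors are as follows.
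\begin{center}
\begin{tabular}{l|cccccc}
vertex & $u_1$ & $u_0$ & $v_0$ & $v_1$ & $v_2$ & $v_3$\\ \hline
parent edge in $P^+$ & 1 & 2 & 1, 3 & 4 & 1 & 2\\
left edge & 2 & 1, 3 & 2 & 1 & 2 & 1\\
right edge & 3 & 4 & 4 & 3 & 3 & 3
\end{tabular}
\end{center}
Every anchor is entered by an edge of color $2$. Consequently every wall receives color $1$, and no other color, from both sides, and we have a coloring of $G$. Let $E_j$ be the set of edges of color $j$.

\begin{theorem}\label{thm:four}
Every well-separated network is defined by the four characters $\chi(E_1),\dots,\chi(E_4)$.
\end{theorem}

The proof is in the appendix.

\section{Thirteen characters for level-1 networks}\label{sec:level1}

Now let $N$ be level-1 with all cycles of length at least six. Two siblings cannot both be contact nodes, since they would lie on a cycle of length at most three. We can therefore walk down from the root to a leaf $\rho$ without meeting a contact node, and we move the root to $\rho$. Each cycle has a \emph{top}, its vertex nearest to $\rho$, and the top is not a contact node.

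On each cycle choose consecutive vertices $w_0,w_1,\dots,w_6$, where $w_0=w_6$ if the length is six, and put $g_i=w_iw_{i+1}$. We require that the top is not among $w_1,\dots,w_5$ and that the contact edge is $g_2$ or $g_4$. If both sides of the cycle have at least two vertices below the top, we can make it $g_2$; otherwise we can make it $g_4$. For $1\le i\le5$, let $e_i=w_ic_i$ be the edge leaving the cycle at $w_i$.

Call $g_1,g_2,g_3,g_4$ the \emph{gate edges}. The components left by deleting all gate edges are the \emph{pieces}. Each piece contains a leaf of $G$, since every internal vertex has a child edge that is not a gate edge. For a piece $P$, a port of $P^+$ is \emph{odd} or \emph{even} according to the index of its gate edge. Let $P^\circ$ be obtained from $P^+$ by deleting the odd ports and suppressing vertices of degree two.

Give each $P^\circ$ a standard coloring. Let $F_j$ consist of the internal edges of color $j$ in all these trees. Where an edge of $P^\circ$ stands for two edges of $G$, we put one of the two in $F_j$.

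The \emph{depth} of a cycle is the number of other cycles met on the way from it to $\rho$. For $\epsilon\in\{0,1\}$, a cycle is \emph{active} if its depth has parity $\epsilon$, and \emph{passive} otherwise. We use the following thirteen sets of edges.
\begin{center}
\begin{tabular}{l|l}
$\alpha_1$ & $g_1,g_3$ on every cycle\\
$\alpha_2$ & $g_2,g_4$ on every cycle\\
$\tau_1$ & $g_0,g_2,g_4$ on every cycle\\
$\tau_2$ & $g_1,g_3,g_5$ on every cycle\\
$\delta_1,\dots,\delta_4$ & $\delta_j=\alpha_1\cup F_j$\\
$\lambda_0,\lambda_1$ & $g_3,g_5,e_1,e_2$ on active cycles; $g_1,g_3$ on passive cycles\\
$\mu_0,\mu_1$ & $g_1,g_5,e_3,e_4$ on active cycles; $g_1,g_3$ on passive cycles\\
$\omega$ & $g_0$ and the contact edge on every cycle
\end{tabular}
\end{center}
Each set meets every forbidden path, which is $g_1g_2g_3$ or $g_3g_4g_5$, and so gives a character compatible with $N$. All except possibly the $\delta_j$ are matchings.

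\begin{theorem}\label{thm:thirteen}
Every level-1 network whose cycles have length at least six is defined by these thirteen characters.
\end{theorem}

The proof is in the appendix.

\section{Lower bounds}\label{sec:lower}

Theorem~\ref{thm:four} is sharp, and it does not extend to the class in Theorem~\ref{thm:thirteen}. Part (c) below is the difficulty with 5-cycles remarked on in \cite{WEN}, which persists when whole characters are used.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For every $k\ge0$, some well-separated network with $k$ contact edges is not defined by any three characters.
\item[(b)] A network whose only cycle has length six is not defined by any four characters.
\item[(c)] A network whose only cycle has length five is not defined by any set of characters.
\end{enumerate}
\end{theorem}

\section{Practical considerations}\label{sec:practical}

Our results give a statistical justification for the criterion of \cite{NRW}, with the genetic tree included in the search. Suppose that characters are independent and identically distributed under the WERN 2023 model. Thus each evolves down a tree inside $N$, the homoplastic states are known, and every other state arises at most once. Assume also that each partition compatible with $N$ has positive probability of appearing with no homoplastic state. This holds if a multi-state character can follow any tree inside $N$, start in a non-homoplastic state, and change to new non-homoplastic states on any prescribed set of edges.

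Let \emph{Minimum Contact} be the following method. First, replace each occurrence of a homoplastic state by a state found in no other language. Then return a network with the fewest contact edges among all networks compatible with the recoded characters.

\begin{corollary}
Under these assumptions, if $N$ is well-separated, or is level-1 with all cycles of length at least six, then \emph{Minimum Contact} is a statistically consistent estimator of the unrooted topology of $N$.
\end{corollary}

\begin{proof}
Every recoded character is compatible with $N$. With probability tending to $1$, the sample includes the characters of Theorem~\ref{thm:four} or Theorem~\ref{thm:thirteen}, and then every optimal network has the unrooted topology of $N$.
\end{proof}

The method does not need to be told the level or the class of $N$, and borrowing need not be rarer than inheritance. However, the corollary supplies neither an efficient search nor a useful rate of convergence. Our characters are chosen with knowledge of the network, they generally have many states, and any particular one is unlikely to occur in a word list. Theorems~\ref{thm:four} and~\ref{thm:thirteen} describe how little evidence can be conclusive, and random data may require much more. The separation of $35$, which we have not tried to optimize, is also far larger than one would expect in a real family.

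\section{Future Work}\label{sec:future}

For level-1 networks with cycles of length at least six, the best constant lies between five and thirteen, and we do not know its value. It would also be useful to find the least separation for which four characters suffice, and the least for which some bounded number suffices. Finally, one can ask how many \emph{random} characters \emph{Minimum Contact} requires, and whether an optimal network can then be found in polynomial time.

\section*{Appendix}

We restate Theorems 1--3 and give their proofs.

\medskip\noindent{\bf Theorem 1.} \emph{Every well-separated network is defined by the four characters $\chi(E_1),\dots,\chi(E_4)$.}

\begin{proof}
\emph{Step 1: properties of the coloring.}
Each $E_j$ is a matching. The table shows this at $u_1,u_0,v_0,\dots,v_3$. Elsewhere, consecutive left edges have different colors, as do consecutive right edges; note that (X1) never applies to a left edge whose parent edge is left. Ports are never reached by right edges, so every component of $G-E_1-E_2$ contains a leaf of $G$.

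Consider the $E_2$-block containing a wall. Each end of the wall is an anchor or is adjacent to a root port. In either case, follow right edges from that end down to a leaf. Every other edge incident with this path, apart from the wall, has color $2$. So the block consists of the wall and two such paths, and the wall is its only edge of color $1$. Every other component of $G-E_2$, and every component of $G-E_1$, lies within one part. Since parts are trees, $E_1$ and $E_2$ are transverse in $G$.

Define the \emph{guard} of the anchor $v_3$ to be the path $u_0v_0v_1v_2v_3$, and the guard of any other anchor to be the path formed by the three edges above it. The guards are vertex-disjoint, and each carries both colors $3$ and $4$. The path between two ports of a part contains a whole guard. This is clear if one port is the root. Otherwise the highest vertex of the path misses one of the two guards, and that guard lies on the path. Hence, for $j=3,4$, each component of $G-E_j$ is a tree containing at most one wall. If it contains a wall, then it has leaves in both of the parts that the wall joins.

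Each forbidden path $u_1u_0v_0v_1$ carries all four colors, so the four characters are compatible with $N$.

\smallskip
\emph{Step 2: a competitor has the same walls.}
Let $N'$ be a network with at most $k$ contact edges that is compatible with the four characters. Let $H$ be its graph, and fix realizations that contain none of its forbidden paths. Apply Lemma~\ref{lem:trans} with $D=E_1$ and $D'=E_2$.

For each wall, the subtree for the $E_2$-block containing it has exactly one border. Call this border the corresponding wall of $H$. For a part $P$, let $H_P$ be the subgraph induced by the regions of the $E_1$-blocks in $P$. The subtrees for the $E_2$-blocks inside $P$ lie in $H_P$ and connect these regions. Every border other than a wall lies in one of these subtrees, for some $P$. Thus the graphs $H_P$ are connected, and the only edges between them are the walls, which join them just as in $G$. Contracting all the $H_P$ leaves cycle rank $k$, so each $H_P$ is a tree. Hence $H_P^+$ is a binary tree with the same leaves and ports as $P^+$.

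Let $j\in\{3,4\}$. There are as many $E_j$-blocks containing walls as there are walls, and the subtree for each must use a wall of $H$. So each uses exactly one, and the other subtrees use none. The wall used by a subtree joins the two parts containing its leaves. As there are no parallel walls, it is the wall corresponding to the one in the block. We conclude that the four characters given by the coloring of $P^+$ have realizations in $H_P^+$, the ports being singleton states in color $1$.

\smallskip
\emph{Step 3: a competitor has the same parts.}
We check the hypotheses of Lemma~\ref{lem:tree} in $P^+$. Colors $1$ and $2$ are transverse as before. Deleting colors $3$ and $4$ leaves paths of left edges that end at leaves, together with one path from the root port to $u_0$ if $P$ contains a contact edge. So these colors are transverse too.

Every right edge is clean, because the exceptions involving color $3$ have no right edge above them. The contact edge is clean in color $3$, because every right edge leaving the path of left edges below it has color $4$. Any other left edge $yx$ is clean unless $x$ is an anchor. If $x$ is an anchor, then its left child is a port. The right edges at $x$ and $y$ have the same color, and this color is on neither $yx$ nor the parent edge of $y$. So (b) holds.

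Lemma~\ref{lem:tree} gives $H_P^+=P^+$ for every part. Hence we may identify $H$ with $G$. By Step 2, each subtree in our realizations then contains the corresponding block.

\smallskip
\emph{Step 4: a competitor has the same forbidden paths.}
A forbidden path of $N'$ lies in no block, so its three edges carry all four colors. It therefore contains an edge with two colors, which is a contact edge $u_0v_0$ of $N$. Let $b$ and $b'$ be the child edges of $u_0$ and $v_0$ in $T$. They have colors $4$ and $2$, and the child edges at the lower end of $b$, if any, have colors $1$ and $3$. Together with the table, this leaves three possibilities for the path:
\begin{enumerate}
\item[(1)] it is the forbidden path $u_1u_0v_0v_1$ of $N$;
\item[(2)] it consists of $b$, $u_0v_0$, and $b'$;
\item[(3)] its middle edge is $b'$.
\end{enumerate}
In each case the middle edge is incident with $v_0$. Since $N'$ has $k$ pairwise disjoint contact edges, exactly one case occurs for each contact edge of $N$.

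Suppose that (2) or (3) occurs, and choose such an edge $u_0v_0$ with the latest date in $N$. Every contact edge of $N$ with an end below $b$ or $b'$ is later, and so is a contact edge of $N'$. Hence no edge of the genetic tree of $N'$, other than $b$, leaves the set of vertices below $b$ in $T$. The same holds for $b'$. In case (3), the genetic tree of $N'$ would then be disconnected. In case (2), its root would lie on or below $b$ and also on or below $b'$, which is impossible. So (1) always holds, and $N'$ has the unrooted topology of $N$.
\end{proof}

\noindent{\bf Theorem 2.} \emph{Every level-1 network whose cycles have length at least six is defined by the thirteen characters of Section~\ref{sec:level1}.}

\begin{proof}
Let $N'$ have at most $k$ contact edges and be compatible with the thirteen characters. In its graph $H$, fix realizations by minimal subtrees that contain no forbidden path of $N'$.

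\smallskip
\emph{Step 1: the gate edges.}
Contracting the pieces of $G$ gives a graph $\Gamma$ whose only cycles are the 4-cycles $g_1g_2g_3g_4$. We call these \emph{rings}. Two pieces cannot be joined both by a path of odd gate edges and by a path of even ones, since parity alternates around every ring. Hence $\alpha_1$ and $\alpha_2$ are transverse, and the intersections of their blocks are the pieces.

The $\tau_1$-block containing $g_1$ or $g_3$ otherwise lies below the cycle of that edge. It enters lower cycles at their tops and contains none of their gate edges. So a $\tau_1$-block contains at most one gate edge, and $\alpha_1,\tau_1$ are transverse. Likewise $\alpha_2,\tau_2$ are transverse.

Apply Lemma~\ref{lem:trans} to $(\alpha_1,\tau_1)$ and to $(\alpha_2,\tau_2)$. For $i=1,2$ we obtain a partition of $H$ into $\alpha_i$-regions, each a tree, whose borders join the regions just as the edges of $\alpha_i$ join the $\alpha_i$-blocks. Now apply the lemma to $(\alpha_1,\alpha_2)$, using the $\alpha_2$-regions as the realization of $\chi(\alpha_2)$. The nonempty intersections of regions are then trees $H_P$, one for each piece $P$, and each $\alpha_1$-border lies inside an $\alpha_2$-region.

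Consider the two $\alpha_1$-borders that correspond to $g_1,g_3$ on one cycle. Only two $\alpha_2$-regions meet both of the $\alpha_1$-regions that they join, namely those of the blocks containing $g_1$ and $g_3$. Neither contains both borders, since it is a tree that meets each $\alpha_1$-region in a connected set. So the two borders join the same pairs of pieces as $g_1$ and $g_3$. The same argument applies to $g_2$ and $g_4$. Thus contracting the $H_P$ also gives $\Gamma$. We use the same names for corresponding gate edges and ports in $G$ and $H$.

\smallskip
\emph{Step 2: routes through a ring.}
Fix a ring and one of the thirteen sets. Some edge of the ring lies in no block, and some block contains an edge of the ring. We claim:
\begin{enumerate}
\item[(R1)] If a block contains no edge of the ring, neither does its subtree in $H$.
\item[(R2)] If exactly two blocks contain edges of the ring, then each of their subtrees contains the same edges of the ring as its block.
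\end{enumerate}
Deleting the ring splits $G$, and also $H$, into four components, with the same leaf sets in both graphs. A minimal subtree uses either the whole ring or a path in it, and it has leaves in both end components of such a path. It cannot use the whole ring if another block contains a ring edge, since the subtree for that block needs one too. This proves (R1).

For (R2), each block uses an arc of the ring, and its subtree must contain that arc or the complementary arc. If one subtree contained its complementary arc, the other would have to do so as well. Both would then contain an edge that lies in neither block, which is impossible. So each contains its own arc. It contains no more, because it has no leaves in the components off that arc.

Statement (R2) applies at every ring for $\tau_1$, $\delta_j$, and $\lambda_\epsilon$, and at the passive rings for $\mu_\epsilon$. For $\delta_j$, note that after we delete $\alpha_1$ and suppress vertices of degree two, $F_j$ is a matching that avoids the edges carrying $g_2$ and $g_4$. So these two edges do lie in blocks. Finally, a subtree that contains no whole ring meets each $H_P$ in a connected set.

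\smallskip
\emph{Step 3: the pieces without their odd ports.}
Call the leaves of $P^\circ$ \emph{base leaves}; they are the leaves of $G$ in $P$ and the even ports. By Step 2 applied to $\delta_1,\dots,\delta_4$, the four characters defining $P^\circ$ have realizations in $H_P^+$. By Lemma~\ref{lem:tree} and the remark following it, the base leaves span a subdivision of $P^\circ$ in $H_P^+$. We identify the vertices of $P^\circ$ with their copies there. Each odd port of $H_P^+$ \emph{attaches} to an edge of $P^\circ$, at the point where a path from the port first meets this subdivision.

For a cycle $K$ and $1\le i\le4$, let $q_i$ be the odd port at $w_i$. In $P^+$ it attaches to the edge of $P^\circ$ entering $c_i$, and these edges are all distinct. So to prove $H=G$, it suffices to prove the following statements in $H$ for every $K$:
\begin{description}
\item[$L_i(K)$:] $q_i$ does not attach below $c_i$ \quad $(1\le i\le4)$.
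\item[$U(K)$:] $q_1$ attaches to the edge $w_0c_1$ or below $c_1$.
\end{description}
For $i\ge2$, the edge entering $c_i$ is the only edge of its tree that is not below $c_i$. Statement $L_i(K)$ is vacuous if $c_i$ is a leaf.

\smallskip
\emph{Step 4: two observations.}
First, the $\tau_1$-block containing $w_0$ has at most one port in the piece of $w_0$. If there is one, it is the port $q_i$ of a cycle $K^-$ above $K$, and $w_0$ lies at or below the vertex $c_i$ of $K^-$. We claim:
\begin{quote}
$(\dagger)$ $U(K)$ holds if there is no such port, or if $L_i(K^-)$ holds.
\end{quote}
Indeed, this block reaches leaves of $P^+$ in both directions from $w_0$ other than that of $w_1$. Under the hypothesis, those leaves lie in the same directions in $H_P^+$, so the subtree for the block contains $w_0$. The subtree for the $\tau_1$-block containing $w_1$ joins $q_1$ to a leaf at or below $c_1$ and avoids $w_0$. This gives $U(K)$.

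Second, let $K$ be active for $\lambda_\epsilon$ or $\mu_\epsilon$. From $w_0$ we can climb, within its block and its piece, until we reach $\rho$ or the next cycle above. That cycle is passive. If we arrive at its $w_2$, $w_3$, or $w_4$, we find an even port there; otherwise we follow the cycle to the even port at its $w_5$. Hence:
\begin{quote}
$(\ddagger)$ The block containing $w_0$ reaches a base leaf of its piece that is not at or below $c_1$.
\end{quote}

\smallskip
\emph{Step 5: $L_1$ and $L_2$.}
We use induction from the lowest cycles upwards. Choose $\lambda_\epsilon$ so that $K$ is active, and let $i\in\{1,2\}$ with $c_i$ internal. The block containing $w_0w_1w_2w_3$ joins $q_i$ to a base leaf that is not below $c_i$. For $i=1$ this is $(\ddagger)$, and for $i=2$ the leaf is the port of $g_2$. It therefore suffices to show that the subtree for the block $Z$ containing $c_i$, which is a different block, contains $c_i$. For this we find, in each of the two downward directions from $c_i$, a leaf or port of $Z$ that lies in the same direction in $H_P^+$.

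If $c_i$ is on no cycle, descend in either direction to a leaf or to the top of a cycle. Such a cycle is passive, and we continue to the even port at its $w_5$. In both cases we reach a base leaf.

Otherwise $c_i$ is the top of a passive cycle $K'$. One direction leads to the even port at its $w_5$. In the other direction, go to its $w_1$ and descend along its $e_1$, continuing to a leaf or to the top of an active cycle $K''$. In the latter case $Z$ contains the port $q_1$ of $K''$. By induction $L_1(K')$ holds, so $U(K'')$ holds by $(\dagger)$. This places the port in the required direction.

\smallskip
\emph{Step 6: $U$, $L_3$, and $L_4$.}
Choose $\mu_\epsilon$ so that $K$ is active, and let $A_K$ be the block containing $w_2w_3w_4w_5$. It contains no gate edge of any other active cycle. We prove the three statements by induction from the highest cycles downwards, together with the claim that the subtree for $A_K$ avoids the edge $g_1$ of $K$.

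By $(\dagger)$, Step 5, and induction, $U(K)$ holds. So $q_1$ attaches to $w_0c_1$. Let $P$ be the piece and $B$ the block containing $w_0$. If $B$ contains a gate edge of an active cycle, then that cycle is above $K$. By Step 2 and induction, the subtree for $B$ contains no whole ring, and so is connected within $H_P^+$. Now $B$ has a leaf in $P$ at or below $c_1$, found by descending along edges that are neither gate edges nor in $\mu_\epsilon$. By $(\ddagger)$, its subtree contains all of the edge $w_0c_1$ of $P^\circ$, including the point where $q_1$ attaches.

By (R1) and (R2), the subtree for $A_K$ uses no odd port of $H_P^+$ except possibly $q_1$. If it used $q_1$, minimality would make it continue to a base leaf, and it would meet the subtree for $B$. So it avoids $g_1$. Since $A_K$ has leaves below both $e_2$ and $e_5$, its subtree uses $g_2,g_3,g_4$. Thus, for $i=3,4$, it joins $q_i$ to the even port at $w_i$ within the piece.

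If $c_i$ is internal, the block containing it has leaves of $G$ in that piece in both downward directions, found by descending as before. This block contains no gate edge of an active cycle. So its subtree is connected within the piece and contains $c_i$. This proves $L_3(K)$ and $L_4(K)$. We may now identify $H$ with $G$.

\smallskip
\emph{Step 7: the contact edges.}
The network $N'$ has one contact edge on each cycle $K$, and its forbidden path runs along $K$. Each of the matchings $\alpha_1,\alpha_2,\lambda_\epsilon,\mu_\epsilon,\omega$ cuts $K$ into two arcs. The two blocks have leaves beyond both ends of their arcs. Hence every realization in $G$ contains both arcs, and the forbidden path of $N'$ lies in none of these arcs.

A three-edge path along $K$ whose middle edge is not a gate edge lies in an arc of $\alpha_1$ or $\alpha_2$. When $K$ is active, the paths with middle edges $g_1$ and $g_3$ lie in arcs of $\lambda_\epsilon$ and $\mu_\epsilon$, respectively. Whichever of $g_2,g_4$ is not the contact edge of $N$ is the middle of a path in an arc of $\omega$. Only the forbidden path of $N$ remains.
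\end{proof}

\noindent{\bf Theorem 3.} \emph{(a) For every $k\ge0$, some well-separated network with $k$ contact edges is not defined by any three characters. (b) A network whose only cycle has length six is not defined by any four characters. (c) A network whose only cycle has length five is not defined by any set of characters.}

\begin{proof}
(a) There is an unrooted binary tree $R$ that is not defined by any three characters \cite{SS,HLMS}. Take a well-separated network with $k$ contact edges. Replace one of its leaves by $R$, using the pendant edge of a leaf $z$ of $R$ as the attaching edge. Given three compatible characters, choose minimal realizations that contain no forbidden path. Restrict each character to $R$, giving $z$ the state whose subtree uses the attaching edge, or a state of its own if there is none. These three characters have realizations in $R$, and hence in another binary tree $R'$. Substituting $R'$ for $R$ gives a different network with $k$ contact edges that is compatible with the original characters.

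(b), (c) Let the cycle have length $m\in\{5,6\}$. For each edge $e$ of the cycle there is a network $N_e$ with the same graph and with contact edge $e$, obtained by placing the root on an edge of the cycle not adjacent to $e$. Its forbidden path is the three-edge path along the cycle centered at $e$. Take a minimal realization of a character compatible with $N$. If at most one subtree meets the cycle, it can be rerouted around any chosen edge, so the character is compatible with every $N_e$. Otherwise the subtrees meet the cycle in at least two disjoint arcs, each with at least two vertices. For $m=5$, no arc has three edges, so no $N_e$ is excluded. For $m=6$, the arcs contain at most one three-edge path, so at most one $N_e$ is excluded. In that case there are five competitors to exclude, and five characters are needed.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aho} A.~V. Aho, Y.~Sagiv, T.~G. Szymanski, and J.~D. Ullman. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. \emph{SIAM Journal on Computing}, 10(3):405--421, 1981.

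\bibitem{AABR} E.~S. Allman, C.~An\'e, H.~Ba\~nos, and J.~A. Rhodes. Beyond level-1: Identifiability of a class of galled tree-child networks. arXiv:2504.21116, 2025.

\bibitem{BB} T.~C. Bruen and D.~Bryant. A subdivision approach to maximum parsimony. \emph{Annals of Combinatorics}, 12:45--51, 2008.

\bibitem{GHK} P.~Gambette, K.~T. Huber, and S.~Kelk. On the challenge of reconstructing level-1 phylogenetic networks from triplets and clusters. \emph{Journal of Mathematical Biology}, 74:1729--1751, 2017.

\bibitem{GEL} D.~Gusfield, S.~Eddhu, and C.~Langley. Optimal, efficient reconstruction of phylogenetic networks with constrained recombination. \emph{Journal of Bioinformatics and Computational Biology}, 2(1):173--213, 2004.

\bibitem{Holt} N.~Holtgrefe, E.~S. Allman, H.~Ba\~nos, L.~van Iersel, V.~Moulton, J.~A. Rhodes, and K.~Wicke. Distinguishing phylogenetic level-2 networks with quartets and inter-taxon quartet distances. arXiv:2507.17308, 2025.

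\bibitem{HLMS} K.~T. Huber, S.~Linz, V.~Moulton, and C.~Semple. Phylogenetic trees defined by at most three characters. \emph{Electronic Journal of Combinatorics}, 31(4), 2024.

\bibitem{HMS} K.~T. Huber, V.~Moulton, and M.~Steel. Four characters suffice to convexly define a phylogenetic tree. \emph{SIAM Journal on Discrete Mathematics}, 18(4):835--843, 2005.

\bibitem{IKM} L.~van Iersel, S.~Kelk, and M.~Mnich. Uniqueness, intractability and exact algorithms: reflections on level-$k$ phylogenetic networks. arXiv:0712.2932, 2007.

\bibitem{LW} Y.~Long and T.~Wang. Defining a phylogenetic tree with the minimum number of small-state characters. arXiv:2508.15533, 2025.

\bibitem{NRW} L.~Nakhleh, D.~Ringe, and T.~Warnow. Perfect phylogenetic networks: A new methodology for reconstructing the evolutionary history of natural languages. \emph{Language}, 81(2):382--420, 2005.

\bibitem{SS} C.~Semple and M.~Steel. Tree reconstruction from multi-state characters. \emph{Advances in Applied Mathematics}, 28(2):169--184, 2002.

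\bibitem{WEN} T.~Warnow, S.~N. Evans, and L.~Nakhleh. Progress on constructing phylogenetic networks for languages. arXiv:2306.06298, 2023.

\bibitem{WERN} T.~Warnow, S.~N. Evans, D.~Ringe, and L.~Nakhleh. A stochastic model of language evolution that incorporates homoplasy and borrowing. In \emph{Phylogenetic Methods and the Prehistory of Languages}, pages 75--90. McDonald Institute for Archaeological Research, 2006.

\end{thebibliography}
\end{document}
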